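# Lower Bounds for Damped Newton Implementations of Bregman Methods with Separately Convex Distances on Curved Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Newton-type method of Iusem and Solodov reduces a constrained problem to unconstrained subproblems built from a Bregman distance. We bound from below the total number of damped Newton steps spent on these subproblems. Let the feasible set be compact and convex, with a $C^3$ piece of boundary of positive curvature. Let the distance be convex in its second argument and be induced by any continuous, boundary coercive function with a continuous positive definite Hessian in the interior. For almost every linear objective minimized on the curved piece, there is an open set of starting points from which $K$ Newton steps leave an error of at least $c/(\log K)^2$. This holds for every inner stopping rule and all descent steplengths in $(0,1]$, provided that each subproblem is started at the current iterate, the proximal stepsizes are bounded, and the weights of the quadratic term have bounded variation.

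The order is attained for the von Neumann entropy on a disc, where an instance solved to four digits by 135 exact iterations needs more than $10^{24}$ such steps. Convexity of the distance cannot be weakened to quasiconvexity. Finally, for the functions $-(1-\|x\|^2)^\beta$, $0<\beta<1$, on a ball of dimension at least two, Newton's method with exact line search solves all subproblems from all starting points if and only if $\beta<1/2$.

**Key words.** Bregman distances, Newton method, proximal point methods, lower complexity bounds

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1 Introduction

Let $C\subset\mathbb R^n$, $n\ge2$, be closed and convex with nonempty interior $C^0$, and let $f$ be smooth. To solve

$$\min_{x\in C}f(x),\tag{1.1}$$

Iusem and Solodov [6] minimize, at each iterate $x^i\in C^0$, the function

$$\psi_i(y)=\mu_i\langle\nabla f(x^i),y-x^i\rangle+\frac{\mu_i}{2}\langle(\nabla^2f(x^i)+\nu_iI)(y-x^i),y-x^i\rangle+D_g(y,x^i).\tag{1.2}$$

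Here $D_g$ is the Bregman distance of a function $g$ whose gradient diverges on $\partial C$, so that the minimizer is an interior point. The analysis of their line search algorithm requires $D_g(x,\cdot)$ to be quasiconvex. For boxes, polyhedra and balls they point to entropy-based functions for which it is even convex.

The theorems of [6] assume that (1.2) is minimized exactly. The introduction of [6] justifies this by remarking that Newton's method converges globally and quadratically on (1.2). It is therefore natural to try to improve those theorems by replacing each exact minimization with some damped Newton steps and bounding their total number.

In two settings this works. For self-concordant $g$, the subproblems are covered by the theory of Nesterov and Nemirovskii [10], although such functions are infinite on $\partial C$ and are not admitted in [6]. On polyhedra, a single step per subproblem can suffice. For linear $f$ this is the Hessian barrier algorithm of Bomze, Mertikopoulos, Schachinger and Staudigl [4], which has a rate $O(K^{-\rho})$ on linearly constrained quadratic programs. A related scheme is studied in [12].

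In this paper we show that no polynomial bound is possible when the boundary is curved and $D_g(x,\cdot)$ is convex, whichever $g$ is chosen. Our results are as follows.

1. Suppose that $C$ is compact and that part of $\partial C$ is $C^3$ and positively curved. For almost every linear objective minimized there, and from an open set of starting points, the error after $K$ Newton steps is at least $c/(\log K)^2$ (Theorem 4.1). The inner stopping rule and the descent steplengths in $(0,1]$ are arbitrary. We assume that Newton's method starts at $x^i$, that $\{\mu_i\}$ is bounded, and that $\{\mu_i\nu_i\}$ has bounded variation. With exact minimization and fixed parameters, the error after $i$ iterations is $O(1/i)$.
2. For the von Neumann entropy on the disc we give an explicit bound, valid for arbitrary $\mu_i,\nu_i$, and show that its order is attained (Theorem 5.1).
3. For a function on the ball whose distance is only quasiconvex, one Newton step per subproblem gives the rate $O(1/K^2)$ on linear objectives (Theorem 5.2).
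4. For the power functions on the ball, Newton's method with exact line search solves every subproblem precisely when the exponent is below $1/2$ (Theorem 6.1). We also give an example on a half-plane, satisfying all the conditions that [6] places on a boundary coercive Bregman function, in which full Newton steps converge to a wrong point (Theorem 6.2).

The closest earlier work known to us is Muramatsu's semidefinite program [9], on which affine scaling converges to a nonoptimal point. It concerns the logarithmic barrier and particular step rules. Jarre and Toint [7] construct strictly convex functions on which Newton's method fails with Wolfe or exact line searches. Theorem 4.1 differs from these examples in holding for a whole class of functions $g$ and for all damped step rules at once.

We borrow two ideas. One is to count the segments of a polygonal line confined to a thin region, as in [1]. The other is that, for linear $f$, the continuous Hessian gradient flow is a straight line in the variable $\nabla g$ [2]. Our main observation is that convexity of $D_g(x,\cdot)$ gives the discretization errors of Newton's method a fixed sign. This confines the iterates to an exponentially thin region along the boundary.

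Section 2 collects properties of $g$, Section 3 states the algorithm, and Section 4 proves the general bound. Sections 5 and 6 treat explicit functions, and Section 7 discusses the scope of the results.

## 2 Bregman Functions on Curved Sets

Except in Theorem 6.2, $C$ is compact. We call $g:C\to\mathbb R$ a *kernel* if it has the following properties.

K1. $g$ is twice continuously differentiable on $C^0$, with positive definite Hessian.

K2. $g$ is convex and continuous on $C$.

K3. $\|\nabla g(y)\|\to\infty$ as $y\in C^0$ approaches $\partial C$.

For $x\in C$ and $y\in C^0$, let

$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.$$

The distance is *separately convex* [3] if the following holds.

S. $D_g(x,\cdot)$ is convex on $C^0$ for every $x\in C^0$.

By K2, property S extends to every $x\in C$.

Conditions K1–K3 follow from conditions B1, B2 and B6 of [6]. We do not impose B4 of [6], which asks that $y^k\to y$ imply $D_g(y,y^k)\to0$. Pauwels [11] showed that a kernel satisfies B4 only when $C$ is a polytope. Thus B4 has to be dropped to include the ball, as [6] intends, and the convergence proofs there do not use it.

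**Example 2.1.** On the unit ball, let

$$g(y)=\tfrac12(1+\|y\|)\log(1+\|y\|)+\tfrac12(1-\|y\|)\log(1-\|y\|).$$

Then $\nabla g(y)=\kappa(\|y\|^2)y$, where

$$\kappa(s)=\frac{\operatorname{artanh}\sqrt s}{\sqrt s}=\sum_{j\ge0}\frac{s^j}{2j+1}.$$

For $n=2$ we have $g(y)=\operatorname{tr}(X\log X)+\log2$ with $X=\frac12\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix}$. Hence $D_g$ is the quantum relative entropy, which is jointly convex [8], and S holds.

**Example 2.2.** On the unit ball, $g_\beta(y)=-(1-\|y\|^2)^\beta/(2\beta)$ is a kernel for $0<\beta<1$. For $\beta=1/2$,

$$D_g(x,y)=\frac{1-\langle x,y\rangle}{\sqrt{1-\|y\|^2}}-\sqrt{1-\|x\|^2}.\tag{2.1}$$

The first term is a positive affine function of $y$ divided by a positive concave one, so $D_g(x,\cdot)$ is quasiconvex.

Property S limits the growth of the gradient.

**Lemma 2.1** *If a kernel $g$ satisfies S, there is $\Lambda>0$ such that*

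$$\operatorname{dist}(y,\partial C)\le(\operatorname{diam}C)\exp\bigl(1-\|\nabla g(y)\|/\Lambda\bigr)\qquad\text{for all }y\in C^0.$$

**Proof.** Fix a ball in $C$ with center $o$ and radius $R>0$. Write $y=z+s(o-z)$ with $z\in\partial C$ and $0<s\le1$, and let $\gamma(\sigma)=g(z+\sigma(o-z))$. The function

$$D_g(z,z+\sigma(o-z))=\gamma(0)-\gamma(\sigma)+\sigma\gamma'(\sigma)$$

is convex in $\sigma$, so its derivative $\sigma\gamma''(\sigma)$ is nondecreasing. Thus $\gamma''(\sigma)\le\gamma''(1)/\sigma$ on $(0,1]$, and

$$\langle\nabla g(y),y-o\rangle=-(1-s)\gamma'(s)\le|\gamma'(1)|+\gamma''(1)\log(1/s).$$

Both coefficients are bounded independently of $z$. The gradient inequality at $y$, applied to the points of the ball, gives

$$R\|\nabla g(y)\|\le\max_Cg-\min_Cg+\langle\nabla g(y),y-o\rangle.$$

Hence $\|\nabla g(y)\|\le\Lambda(1+\log(1/s))$ for some $\Lambda$. Finally, $\operatorname{dist}(y,\partial C)\le s\operatorname{diam}C$. ∎

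We call $p\in\partial C$ *curved* if $\partial C$ is a $C^3$ hypersurface near $p$ and all its principal curvatures at $p$ are positive. If $n_p$ is the outer unit normal, we set

$$f_p(x)=\langle n_p,p-x\rangle.$$

This function is nonnegative on $C$ and vanishes there only at $p$. "Almost every" refers to surface measure.

**Lemma 2.2** *Let a kernel $g$ satisfy S. For almost every curved point $p$ there are an affine function $\ell$ and a constant $L$ such that*

$$|g(x)-\ell(x)|\le Lf_p(x)^{0.95}\qquad\text{for all }x\in C.\tag{2.2}$$

**Proof.** The curved points are covered by countably many graphs $\{(\xi,\phi(\xi)):\xi\in Q\}$ of the following kind. The coordinates are orthonormal, $Q\subset\mathbb R^{n-1}$ is a closed cube, and $\phi$ is $C^3$ with positive definite Hessian near the doubled cube $2Q$. Near the graph over $2Q$, the set $C$ coincides with the epigraph of $\phi$. It suffices to treat one such graph.

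By Lemma 2.1, $\nabla g(\xi,\phi(\xi)+s)=O(\log(1/s))$ for $\xi\in2Q$ and small $s>0$. For large $k$, put $r=2^{-k}$ and $b_k(\xi)=g(\xi,\phi(\xi)+r^2)$. Integrating in $s$ gives

$$g(\xi,\phi(\xi)+s)=b_k(\xi)+O(kr^2)\qquad(0\le s\le r^2).\tag{2.3}$$

By the chain rule and convexity of $g$, we have $\nabla b_k=O(k)$ and $\nabla^2b_k\succeq-MkI$ for a constant $M$. Thus $B_k=b_k+Mk\|\cdot\|^2/2$ is convex on $2Q$, with gradient $O(k)$.

With $e_j$ denoting the coordinate vectors, let

$$\Delta_k(\xi)=\sum_{j=1}^{n-1}\bigl[B_k(\xi+re_j)-2B_k(\xi)+B_k(\xi-re_j)\bigr]\ge0.$$

For a function $B$ of one variable, the integral of such a second difference over $[\alpha_1,\alpha_2]$ equals

$$\int_{-r}^r(r-|\sigma|)\bigl(B'(\alpha_2+\sigma)-B'(\alpha_1+\sigma)\bigr)\,d\sigma.$$

Therefore $\int_Q\Delta_k=O(kr^2)$, and $\sum_k2^{1.9k}\Delta_k$ is integrable on $Q$. Consequently $\Delta_k(\xi)=O(r^{1.9})$ for almost every $\xi\in Q$. Fix such a $\xi$ and let $p=(\xi,\phi(\xi))$.

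The function $D_{B_k}(\cdot,\xi)$ is convex and nonnegative, and its values at the points $\xi\pm re_j$ add up to $\Delta_k(\xi)$. So it is at most $\Delta_k(\xi)$ on $\{\|\zeta-\xi\|_1\le r\}$. Let $\ell_k$ be the linearization of $b_k$ at $\xi$. Using (2.3), we obtain

$$g(\zeta,\phi(\zeta)+s)-\ell_k(\zeta)=O(r^{1.9})\qquad(\|\zeta-\xi\|_1\le r,\ 0\le s\le r^2).\tag{2.4}$$

Comparing (2.4) for $k$ and $k+1$ shows that $\ell_k-\ell_{k+1}$ has value $O(r^{1.9})$ at $\xi$ and gradient $O(r^{0.9})$. Summing these geometric bounds, we find that $\ell_k$ converges to an affine function $\ell$, and that (2.4) holds with $\ell$ in place of $\ell_k$.

For $x=(\zeta,\phi(\zeta)+s)\in C$ near $p$, positive curvature gives $f_p(x)\ge c(s+\|\zeta-\xi\|_1^2)$ with $c>0$. Thus (2.4) applies with $r^2=O(f_p(x))$, which proves (2.2) near $p$. Away from $p$, the function $f_p$ has a positive lower bound and $g-\ell$ is bounded. ∎

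## 3 Statement of the Algorithm

In Sections 3–5 the objective $f$ is affine. Given $\mu_i>0$ and $\nu_i\ge0$, set

$$a_i=\mu_i\nu_i,\qquad G_i=g+\tfrac12a_i\|\cdot\|^2.$$

Then (1.2) becomes

$$\psi_i(y)=\mu_i\bigl(f(y)-f(x^i)\bigr)+D_{G_i}(y,x^i).\tag{3.1}$$

For $\nu_i=0$ this is also the subproblem of the Bregman proximal point method and of mirror descent. For affine $f$, the outer Armijo test (3.4) of [6] does not depend on the trial steplength. It accepts the full step whenever it accepts any step, so no outer search appears below.

**Algorithm 3.1** *Choose $x^0\in C^0$. Given $x^i$, choose $\mu_i$ and $\nu_i$, put $y^0=x^i$, and compute*

$$y^{k+1}=y^k+t_kd^k,\qquad d^k=-\nabla^2\psi_i(y^k)^{-1}\nabla\psi_i(y^k),$$

*where $t_k$ is any number such that*

$$0<t_k\le1,\qquad y^{k+1}\in C^0,\qquad\psi_i(y^{k+1})\le\psi_i(x^i)=0.\tag{3.2}$$

*After any positive number of steps, take the last point as $x^{i+1}$.*

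Condition (3.2) allows backtracking from $t=1$, its nonmonotone variants, minimization over $(0,1]$, and steplengths optimized in advance for the given instance.

We write $z^K$ for the point reached after $K$ Newton steps in total. The *path* is the polygonal line through $z^0=x^0,z^1,z^2,\dots$, and $P_i$ is its part from $x^i$ to $x^{i+1}$.

In Section 4 we assume that, for given constants $\mu_u$ and $V$,

$$\mu_i\le\mu_u,\qquad\sup_ia_i+\sum_i|a_{i+1}-a_i|\le V.\tag{3.3}$$

Constant parameters satisfy such bounds.

For comparison, suppose that $x^{i+1}$ minimizes (3.1) exactly and that $x^*$ solves (1.1). The three-point identity gives, as in [5],

$$\mu_i\bigl(f(x^{i+1})-f(x^*)\bigr)\le D_{G_i}(x^*,x^i)-D_{G_i}(x^*,x^{i+1}).$$

Since $f(x^i)$ is nonincreasing, summation by parts yields

$$f(x^i)-f(x^*)\le\frac{D_g(x^*,x^0)+\frac12V(\operatorname{diam}C)^2}{\mu_0+\dots+\mu_{i-1}}.$$

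## 4 Complexity Analysis

Throughout this section $g$ is a kernel satisfying S, and (3.3) holds. We first show that the Newton steps never bring the path closer, in the Bregman sense, to a point that is worse than $x^i$.

**Lemma 4.1** *Let $x\in C$ satisfy $f(x)\ge f(x^i)$.*

1. *If $z\in P_i$, then $D_g(z,x^i)\le\mu_i(f(x^i)-f(z))$. In particular, $f(z)\le f(x^i)$.*
2. *If $z\in P_i$, then $D_{G_i}(x,z)\ge D_{G_i}(x,x^i)$.*
3. *If $z\in P_j$ with $j\ge i$, then*
$$D_g(x,z)\ge D_g(x,x^i)-\tfrac12V\max\{\|x-y\|^2:y\in C,\ f(y)\le f(x^i)\}.$$

**Proof.** By (3.2) and convexity, $\psi_i\le0$ on $P_i$. This gives the first assertion.

For the second, let $u=D_{G_i}(x,\cdot)=D_{\psi_i}(x,\cdot)$. This function is convex by S, and $\nabla u(y)=\nabla^2\psi_i(y)(y-x)$. At an inner iterate $y$ with Newton direction $d$,

$$\langle\nabla u(y),d\rangle=\langle\nabla\psi_i(y),x-y\rangle=\psi_i(x)-\psi_i(y)-u(y)\ge u(x^i)-u(y),$$

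because $\psi_i(y)\le0$ and, by (3.1), $\psi_i(x)\ge u(x^i)$. Convexity now gives

$$u(y+td)\ge(1-t)u(y)+t\,u(x^i)\tag{4.1}$$

at every point of the step. Since $0\le t\le1$, induction on the steps proves the second assertion.

For the third, note that $f(x)\ge f(x^l)$ for all $l\ge i$. Put $\sigma_l=\|x-x^l\|^2/2$ for $i\le l\le j$, and $\sigma_{j+1}=\|x-z\|^2/2$. Adding the second assertion over $l=i,\dots,j$ gives

$$D_g(x,x^i)-D_g(x,z)\le\sum_{l=i}^ja_l(\sigma_{l+1}-\sigma_l)\le a_j\sigma_{j+1}+\sum_{l=i+1}^j(a_{l-1}-a_l)\sigma_l.$$

The right-hand side is at most $V\max_l\sigma_l$. ∎

Now fix a curved point $p$ satisfying (2.2), and let $f=f_p$. We replace $g$ by $g-\ell$, which changes neither $D_g$ nor the algorithm. Choose affine coordinates $x=(x',x_n)$ with origin $p$ in which $f(x)=x_n$ and $C$ is given near $p$ by $x_n\ge\phi(x')$, where

$$\phi(0)=0,\qquad\nabla\phi(0)=0,\qquad\nabla^2\phi(\xi)=I+O(|\xi|).$$

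Here $|\cdot|$ is the Euclidean norm of the new coordinates, which is equivalent to $\|\cdot\|$. Define

$$s(x)=x_n-\phi(x'),\qquad N(y)=-\partial_ng(y),\qquad C_r=\{x\in C:f(x)\le r^2/2\}.$$

The caps $C_r$ shrink to $p$ as $r\to0$. For small $r$ and $x\in C_r$ we have $s(x)\ge0$ and

$$2f(x)=|x'|^2+2s(x)+O(r^3),\qquad|x'|\le r+O(r^2),\qquad g(x)=O(r^{1.9}).\tag{4.2}$$

In the rest of this section, implied constants and the meaning of "small $r$" depend only on $C,g,p,\mu_u,V$.

**Lemma 4.2** *Let $r$ be small and $h=r^{1/5}$. If $y\in C_r\cap C^0$ and $N(y)\ge1/r$, then $s(y)=O(h^2r^2)$ and*

$$2D_g(x,y)=N(y)\bigl(|x'-y'|^2+2s(x)+O(h^2r^2)\bigr)\qquad\text{for all }x\in C_r.$$

**Proof.** Write $N=N(y)$ and $\nabla g(y)=N(v,-1)$. For $x\in C_{4r}$, the gradient inequality and (4.2) give

$$\langle v,x'-y'\rangle-x_n+y_n\le\frac{g(x)-g(y)}N=O(r^{2.9}).\tag{4.3}$$

If $v\ne0$, take the boundary point $x\in C_{4r}$ with $x'=3rv/|v|$. Then (4.3) yields $|v|\le(9/4+o(1))r$. In all cases, therefore, $v=\nabla\phi(\xi)$ for some $\xi$ with $|\xi|\le3r$.

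For $x\in C_r$, Taylor's formula gives

$$E(x):=x_n-\phi(\xi)-\langle v,x'-\xi\rangle=s(x)+\tfrac12|x'-\xi|^2+O(r^3).$$

At $x=(\xi,\phi(\xi))$, the left-hand side of (4.3) equals $E(y)$. Hence $s(y)$, $|y'-\xi|^2$ and $E(y)$ are all $O(r^{2.9})$. It follows that

$$\frac{D_g(x,y)}N=\frac{g(x)-g(y)}N+E(x)-E(y)=s(x)+\tfrac12|x'-\xi|^2+O(r^{2.9}).$$

Replacing $\xi$ by $y'$ introduces an error $O(r^{2.45})$. Since $h^2r^2=r^{2.4}$, the lemma follows. ∎

The next lemma shows that the quantity

$$W(y)=N(y)\sqrt{2f(y)}$$

is almost nondecreasing along the path.

**Lemma 4.3** *There is $r_*>0$ such that, if $x^0\in C_{r_*}$ and $W(x^0)\ge4$, then $W\ge2$ on the whole path.*

**Proof.** Consider an outer iterate $y=x^i$ with $W(y)\ge2$ and with $r=\sqrt{2f(y)}$ small. Let $h=r^{1/5}$. Let $j$ be the first index after $i$ with $x^j\in C_{(1-h)r}$, or $j=\infty$ if there is none. We call the union of the $P_l$ with $i\le l<j$ a *stage*. It lies in $C_r$ by Lemma 4.1. We claim that, for a constant $M$,

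$$W(z)\ge(1-Mh^2)W(y)\qquad\text{for every }z\text{ in the stage}.\tag{4.4}$$

First let $z\in P_l$ be a point of the stage such that $N\ge1/r$ along the path from $y$ to $z$, endpoints included. By Lemma 4.1, $D_g(z,x^l)\le\mu_ur^2/2$. Lemma 4.2, applied at $x^l$, then gives $|z'-(x^l)'|=O(hr)$. Also, $s$ is $O(h^2r^2)$ at $y$, $x^l$ and $z$. By (4.2), $f(z)=f(x^l)+O(hr^2)$. Since $x^l\notin C_{(1-h)r}$, we conclude that

$$\sqrt{2f(z)}=(1-\theta)r\qquad\text{with }0\le\theta=O(h).$$

Let $x$ be the boundary point with $f(x)=f(y)$ for which $x'$ is a negative multiple of $y'$. By (4.2),

$$|x'|=r(1+O(h^2)),\qquad|y'|=r(1+O(h^2)),\qquad|z'|=r(1-\theta+O(h^2)).$$

We have $|x'-y'|=|x'|+|y'|$ and $|x'-z'|\le|x'|+|z'|$. Lemma 4.2 and the identity $(2-\theta)^2=4(1-\theta)+\theta^2$ give

$$D_g(x,y)=2r^2N(y)(1+O(h^2))=2rW(y)(1+O(h^2)),$$

$$D_g(x,z)\le2r^2(1-\theta)N(z)(1+O(h^2))=2rW(z)(1+O(h^2)).$$

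The cap $C_r$ has diameter $O(r)$, so Lemma 4.1 gives $D_g(x,z)\ge D_g(x,y)-O(r^2)$. As $W(y)\ge2$ and $r\le h^2$, inequality (4.4) follows for this $z$.

In particular, $N(z)\ge W(z)/r\ge3/(2r)$ when $r$ is small. The continuous function $N$ therefore cannot reach the value $1/r$ for a first time during the stage. This proves (4.4) on the whole stage.

Now divide the path into consecutive stages, with parameters $h_0,h_1,\dots$. They satisfy

$$h_{m+1}\le h_m(1-h_m)^{1/5}\le h_m-h_m^2/5,$$

so that $\sum_mh_m^2\le5h_0$. For small $r_*$ we get $\prod_m(1-Mh_m^2)\ge1-5Mh_0\ge1/2$. By induction, every stage starts with $W\ge2$, and $W\ge W(x^0)/2$ throughout. ∎

**Theorem 4.1** *Let $C$ be compact, let $g$ be a kernel satisfying S, and fix $\mu_u$ and $V$. For almost every curved point $p$ there is a nonempty open set $U\subset C^0$ with the following property. For each $x^0\in U$ there is $c>0$ such that every run of Algorithm 3.1 from $x^0$, with $f=f_p$ and parameters obeying (3.3), satisfies*

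$$f(z^K)-\min_Cf\ \ge\ \frac{c}{(\log K)^2}\qquad\text{for all }K\ge2.$$

**Proof.** Take $p$ as in Lemma 2.2, and let

$$U=\{y\in C^0:f(y)<r_*^2/2,\ W(y)>4\}.$$

Suppose that $y$ tends to a boundary point $\bar p\ne p$ close to $p$. Then $|\nabla g(y)|\to\infty$, while $\langle\nabla g(y),x-y\rangle$ is bounded above uniformly in $x\in C$. Thus the direction of $\nabla g(y)$ tends to the outer normal at $\bar p$, whose last coordinate is negative. Hence $W(y)\to\infty$, and the open set $U$ is nonempty.

Let $x^0\in U$ and $\delta=f(z^K)>0$. Suppose that $\delta\le\delta_0$, where $\delta_0\le f(x^0)/2$ is a small constant independent of the run. By Lemma 4.3, every point $z$ of the path with $f(z)\le2\delta$ has $N(z)\ge1/\sqrt\delta$. The function $s$ is Lipschitz and vanishes on $\partial C$ near $p$. So Lemma 2.1, applied in the present coordinates, gives

$$s(z)=O(\varepsilon),\qquad\varepsilon:=\exp\Bigl(-\frac1{\Lambda\sqrt\delta}\Bigr).$$

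Let $[x,y]$ be the part of one Newton step that lies in $\{f\le2\delta\}$. Since $\nabla^2\phi\succeq I/2$ near $0$, the value of $s$ at the midpoint is at least $|x'-y'|^2/16$. Therefore $|x'-y'|=O(\sqrt\varepsilon)$, and $f=\phi+s$ varies by $O(\sqrt\varepsilon)$ on $[x,y]$.

The values of $f$ along the first $K$ steps cover $[\delta,2\delta]$. Hence $\delta=O(K\sqrt\varepsilon)$. For sufficiently small $\delta_0$ this implies

$$K\ge\exp\Bigl(\frac1{3\Lambda\sqrt\delta}\Bigr).$$

In all cases, then, $f(z^K)\ge\min\{\delta_0,(3\Lambda\log K)^{-2}\}$, which proves the theorem. ∎

If every boundary point is curved, then $p\mapsto n_p$ is a diffeomorphism onto the unit sphere, and the theorem covers almost every direction of a linear objective.

## 5 Explicit Instances

In this section $C$ is the unit ball, $e=(1,0,\dots,0)$ and $f(y)=1-y_1$. The optimal value is $0$.

**Theorem 5.1** *Let $n=2$, let $g$ be as in Example 2.1, and let $x^0=(0,4/5)$.*

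1. *For arbitrary $\mu_i>0$ and $\nu_i\ge0$, any run of Algorithm 3.1 with $f(z^K)\le\delta\le1/2$ has*
$$K\ge\frac{\delta}{32}\,2^{1/\sqrt\delta}.$$
*For $\delta=10^{-4}$ this exceeds $10^{24}$.*
2. *For $\mu_i=\nu_i=1$, exact minimization of the subproblems gives $f(x^{135})<10^{-4}$.*
3. *For $\mu_i=\nu_i=1$ and every large $K$, some run of Algorithm 3.1 has $f(z^K)=O((\log K)^{-2})$.*

**Proof.** *Part 1.* Let $w(y)=\partial_2g(y)=\kappa(\|y\|^2)y_2$. We first show that $\nabla^2w\succeq0$ wherever $w\ge1$.

The Taylor coefficients $c_j=(j+1)/(2j+3)$ of $\kappa'$ increase. Those of $(1-s)\kappa''$ are $(j+1)c_{j+1}-jc_j\ge c_j$. Moreover, $1/(2j+1)\le\binom{2j}j4^{-j}$. Thus

$$\kappa'(s)\le(1-s)\kappa''(s),\qquad\kappa(s)\le(1-s)^{-1/2}.$$

If $w(y)\ge1$, it follows that $y_2>0$ and $y_2^2\ge1-\|y\|^2\ge\kappa'/\kappa''$. In the expression

$$\langle\nabla^2w(y)v,v\rangle=4\kappa''y_2\langle y,v\rangle^2+2\kappa'y_2\|v\|^2+4\kappa'\langle y,v\rangle v_2,$$

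the first two terms add up to at least $4\sqrt{2\kappa'\kappa''}\,y_2|\langle y,v\rangle|\,\|v\|$, which dominates the third. So the Hessian is positive semidefinite there.

Next we show that $w\ge w(x^0)=\log3>1$ on the whole path. Assume that $w(x^i)\ge\log3$, and put $\tilde w(y)=w(y)+a_iy_2$. At an inner iterate $y$, the second row of the Newton equation reads

$$\langle\nabla\tilde w(y),d\rangle=\tilde w(x^i)-\tilde w(y).$$

Let $z\in P_i$ be such that $w\ge1$ along the path from $x^i$ to $z$. Then $\tilde w$ is convex along each of these steps, and the argument of (4.1) gives $\tilde w(z)\ge\tilde w(x^i)$.

If $z_2\le x_2^i$, this implies $w(z)\ge w(x^i)$. Otherwise $z_2>x_2^i>0$. Since $\psi_i(z)\le0$ forces $f(z)\le f(x^i)\le f(x^0)$, we also have $z_1\ge x_1^i\ge0$. As $\kappa$ increases, again $w(z)\ge w(x^i)$. By continuity, $w$ never falls to $1$ on $P_i$, and the claim follows by induction.

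Now let $z$ be a point of the path with $f(z)\le9\delta/8$. Then $z_2/\|z\|\le\sqrt{1-z_1^2}\le\frac32\sqrt\delta$, so

$$\operatorname{artanh}\|z\|=\frac{w(z)\|z\|}{z_2}\ge\frac{2\log3}{3\sqrt\delta}\ge\frac{\log2}{\sqrt\delta}.$$

A segment in the disc with midpoint $z$ has length at most

$$2\sqrt{1-\|z\|^2}=\frac2{\cosh(\operatorname{artanh}\|z\|)}\le4\cdot2^{-1/\sqrt\delta}.$$

This bounds the part of each step that lies in $\{f\le9\delta/8\}$. The values of $f$ on these parts cover an interval of length $\delta/8$, which proves Part 1.

*Part 2.* Let $G=g+\|\cdot\|^2/2$. The vector $\nabla G(y)=(q_1,q_2)$ has the direction of $y$ and norm $\operatorname{artanh}\|y\|+\|y\|$. If $q_1>0$, then

$$f(y)\le(1-\|y\|)+\Bigl(1-\frac{y_1}{\|y\|}\Bigr)\le2\exp(2-2q_1)+\frac{q_2^2}{2q_1^2}.\tag{5.1}$$

Exact minimization gives $\nabla G(x^i)=(i,\log3+4/5)$. Since $\log3+4/5<1.9$, Part 2 follows from (5.1).

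*Part 3.* Put $T=(\log K)/7$ and $\varepsilon=\exp(-2T-6)$. Take one Newton step per subproblem, with $t=T/K$. For large $K$ we have $t\le\varepsilon^3$. The direction satisfies $\nabla^2G\,d=e$, and $\nabla^2G\succeq I$. Thus $\|d\|\le1$ and $\langle e,d\rangle\ge\|d\|^2$.

As long as $\|\nabla G(z^k)\|\le T+3$, the point $z^k$ is at distance at least $\varepsilon$ from $\partial C$. The step is then feasible, and the second and third derivatives of $G$ along it are $O(\varepsilon^{-2})$. Hence

$$\psi_k(z^{k+1})\le\bigl(-t+O(t^2\varepsilon^{-2})\bigr)\|d\|^2\le0,\qquad\nabla G(z^{k+1})=\nabla G(z^k)+te+O(t^2\varepsilon^{-2}).$$

Over $K$ steps the errors add up to $O(T\varepsilon)$, which is less than $1$ for large $K$. Since $\|\nabla G(x^0)\|<2$, the assumed gradient bound persists and $\|\nabla G(z^K)-Te\|\le3$. Now (5.1) gives $f(z^K)=O(T^{-2})$. ∎

By rotational symmetry, the next result holds for every direction of the objective. It therefore shows that S cannot be replaced in Theorem 4.1 by quasiconvexity.

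**Theorem 5.2** *Let $g=g_{1/2}$, $\mu_i=1$ and $\nu_i=a\ge0$. For every $x^0\in C^0$ and every sufficiently small constant $t>0$, taking one Newton step with steplength $t$ per subproblem satisfies (3.2) and gives $f(z^K)=O(K^{-2})$.*

**Proof.** At the current point $y$, let $\delta=f(y)$, $u=1-\|y\|^2$ and $v=\sqrt u$. Note that $u\le2\delta$. By the Sherman–Morrison formula, the next point is $y^+=y+\lambda q$, where

$$\lambda=\frac{tv}{1+av},\qquad q=e-by_1y,\qquad b=\frac1{1+av^3}.$$

Let $\delta_0=f(x^0)<2$. Until the last step of the proof, implied constants depend only on $a$ and $\delta_0$. If $\delta\le\delta_0$, then

$$(2-\delta_0)\delta\le(2-\delta)\delta\le q_1=O(\delta),\qquad\|q\|^2\le q_1,\qquad\langle y,q\rangle=by_1u(1+av).$$

Moreover,

$$\delta^+=\delta-\lambda q_1,\qquad u^+=u-2\lambda\langle y,q\rangle-\lambda^2\|q\|^2.\tag{5.2}$$

Thus $\delta$ decreases. Since $\lambda^2\le t^2u$, we have $u^+=u(1+O(t))$, so $y^+\in C^0$ for small $t$.

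Both $\|y^+-y\|$ and $|v^+-v|\le|u^+-u|/v$ are $O(\lambda\sqrt\delta)$. By (2.1),

$$D_g(y^+,y)+\frac a2\|y^+-y\|^2=\frac{(1+av)\|y^+-y\|^2+(v^+-v)^2}{2v}=O(t\lambda\delta).$$

For small $t$ this is at most $\delta-\delta^+$, which proves (3.2).

Let $\varrho=u/\delta$, with initial value $\varrho_0$. From (5.2),

$$u^+/u\ge1-2\lambda-O(\lambda\sqrt\delta+t^2\delta),\qquad\delta^+/\delta\le1-2\lambda+\lambda\delta.$$

While $\varrho\ge t^2$, we have $t^2\delta=O(\lambda\sqrt\delta)$. Also $\lambda\sqrt\delta=O(\sqrt\delta-\sqrt{\delta^+})$. Hence

$$\log\varrho^+\ge\log\varrho-M\bigl(\sqrt\delta-\sqrt{\delta^+}\bigr)$$

with $M$ independent of $t$. If $t^2\le\varrho_0\exp(-2M)$, induction gives $\varrho\ge\varrho_0\exp(-2M)$ at all iterates. For such a fixed $t$, (5.2) yields $\delta^+\le\delta-c\delta^{3/2}$ with $c>0$. Thus $\delta^{-1/2}$ increases by at least $c/2$ in each step, and the rate follows. ∎

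## 6 Newton's Method on a Single Subproblem

We now consider a function $\psi=g+q$, where $q$ is a strongly convex quadratic. The subproblems of [6] have this form. Conversely, given $q$ and $y^0\in C^0$, the function $\psi$ is, up to a constant, the subproblem (1.2) at $x^i=y^0$ for a strongly convex quadratic $f$. To see this, take $\mu_i=1$, a small $\nu_i>0$, $\nabla^2f=\nabla^2q-\nu_iI$ and $\nabla f(y^0)=\nabla\psi(y^0)$.

By *exact line search* we mean minimization of $\psi$ over the whole feasible part of the Newton line, so steplengths above $1$ are now allowed.

**Theorem 6.1** *Let $C$ be the unit ball, and apply Newton's method with exact line search to $\psi=g+q$. For $p\in\partial C$, let $\tau(p)$ be the norm of the component of $\nabla q(p)$ orthogonal to $p$.*

1. *If $g=g_\beta$ with $\beta<1/2$, the iterates converge to the minimizer of $\psi$ from every point of $C^0$.*
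2. *Suppose that $\tau(p)>0$ and $g$ is either $g_\beta$ with $\beta>1/2$ or the function of Example 2.1. Alternatively, suppose that $\tau(p)>1$ and $g=g_{1/2}$. Then, from every point of $C^0$ sufficiently close to $p$, the iterates converge to a boundary point, which does not minimize $\psi$.*

**Proof.** With $u=1-\|y\|^2$, write $\nabla g=k(u)y$ and $\nabla^2g=k(u)I+m(u)yy^T$. For $g_\beta$ we have $k=u^{\beta-1}$ and $m=2(1-\beta)u^{\beta-2}$. In Example 2.1, $k\sim\frac12\log(1/u)$ and $m\sim1/u$ as $u\to0$. In all cases $k\to\infty$ and $k/m\to0$.

Let the subscripts $N$ and $T$ denote the components along $y/\|y\|$ and orthogonal to it. The Newton equation gives

$$(k+m\|y\|^2)d_N=-k\|y\|+O(1+\|d\|),\qquad kd_T=-(\nabla q)_T+O(\|d\|).$$

The direction $d$ is bounded, since $\nabla^2\psi\succeq kI$ and $\|\nabla\psi\|\le k+O(1)$. The two equations then show that $d\to0$ as $u\to0$, and that

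$$d_N=-(1+o(1))\frac km,\qquad d_T=-\frac{(\nabla q)_T+o(1)}k.\tag{6.1}$$

Let $\hat d=d/\|d\|$. The derivative of $g$ along a chord is infinite at its ends, so the next iterate $y^+$ is interior. Put $\sigma=-\langle y,\hat d\rangle$ and $\omega=\langle y^+,\hat d\rangle$. Then

$$u^++\omega^2=u+\sigma^2,\qquad k(u^+)\,\omega=-\langle\nabla q(y^+),\hat d\rangle,\qquad\|y^+-y\|\le2\sqrt{u+\sigma^2}.\tag{6.2}$$

*Part 1.* Let $M=\max_C\|\nabla q\|$. By (6.2), $\omega^2\le M^2(u^+)^{2-2\beta}\le M^2u^+$, and so

$$u^+\ge\frac{u+\sigma^2}{1+M^2}.$$

For small $u$, (6.1) gives $\sigma\ge cu^\beta$ with $c>0$. As $2\beta<1$, it follows that $u^+\ge u$ whenever $u$ is small enough. Since always $u^+\ge u/(1+M^2)$, the iterates stay in a compact subset of $C^0$.

Near a nonstationary interior point, a fixed short Newton step decreases $\psi$ by a fixed amount, and so does the exact search. Thus every accumulation point is the unique minimizer.

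*Part 2.* Let $y\to p$ and write $\tau=\tau(p)$. Since $k^2/m\to0$, relations (6.1) and (6.2) give $y^+\to p$ and

$$\sigma=(1+o(1))\frac{k(u)^2}{\tau m(u)},\qquad\omega=\frac{\tau+o(1)}{k(u^+)}.$$

For $\beta>1/2$ and for Example 2.1, we obtain $\sigma^2=o(u)$ and $u^+=o(\omega^2)$. Hence $u^+=o(u)$. For $\beta=1/2$, we obtain $\sigma^2\sim u/\tau^2$ and $\omega^2\sim\tau^2u^+$. Hence $u^+\sim u/\tau^2$.

In each case there are $\theta<1$, a constant $M'$ and a neighborhood of $p$ in which $u^+\le\theta^2u$ and $\|y^+-y\|\le M'\sqrt u$. If $y^0$ is close enough to $p$, the total displacement is at most $M'\sqrt{1-\|y^0\|^2}/(1-\theta)$, and the iterates never leave this neighborhood. They converge, and $u\to0$. The unique minimizer of $\psi$, however, is interior. ∎

Our last example has a polyhedral feasible set and satisfies B4 as well.

**Theorem 6.2** *On $C=\mathbb R\times\mathbb R_+$ there is a function $g$ satisfying B1–B6 of [6] with the following property. From a nonempty open set of starting points, Newton's method with unit steps for $\psi=g+\|\cdot\|^2$ stays in $C^0$, satisfies Armijo's condition with constant $1/2$ at every step, and converges to a point that does not minimize $\psi$.*

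**Proof.** Choose a smooth $\Psi:\mathbb R\to\mathbb R$ with $\Psi''>0$ and

$$\Psi(1)=3,\quad\Psi'(1)=11,\quad\Psi''(1)=88,\qquad\int_{\mathbb R}|s|\Psi''(s)\,ds<\infty,\qquad\int_0^1s\Psi''(s)\,ds<8.$$

These requirements leave $\Psi'''(1)$ free. Put $m(s)=s\Psi'(s)-\Psi(s)$. Since $m(1)=8$ and $m'=s\Psi''$, the function $m$ is bounded and $m\ge m(0)>0$. The derivative $\Psi'$ is bounded as well.

Let $\Phi(y)=\sqrt{y_2}\,\Psi(y_1/\sqrt{y_2})$, which extends continuously to $C$. With $s=y_1/\sqrt{y_2}$,

$$\nabla\Phi(y)=\Bigl(\Psi'(s),-\frac{m(s)}{2\sqrt{y_2}}\Bigr),\qquad\nabla^2\Phi(s,1)=\begin{pmatrix}\Psi''&-s\Psi''/2\\-s\Psi''/2&(m+s^2\Psi'')/4\end{pmatrix}\succ0.$$

Since $\Phi(\rho y_1,\rho^2y_2)=\rho\Phi(y)$ for $\rho>0$, the Hessian is positive definite throughout $C^0$.

Set $g=\Phi+\|\cdot\|^2$. Then B1 and B2 hold. Conditions B3 (bounded level sets of $D_g(x,\cdot)$) and B5 (a vanishing distance forces equal limits) follow from $D_g(x,y)\ge\|x-y\|^2$. As $y_2\to0$, the derivative $\partial_1\Phi$ stays bounded, $y_2\partial_2\Phi\to0$, and $\partial_2\Phi\to-\infty$. This gives B4 and the boundary coercivity condition B6.

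The Newton step for $\Phi$ takes $(s,1)$ to

$$(X,Y)=\Bigl(s\Bigl(1-\frac\Psi m\Bigr)-\frac{\Psi'}{\Psi''},\ 1-\frac{2\Psi}m\Bigr),$$

which is $(1/2,1/4)$ at $s=1$. The derivative of $X/\sqrt Y$ at $s=1$ is a nonconstant affine function of $\Psi'''(1)$. Choose $\Psi'''(1)$ to make it zero.

Write an iterate for $\psi$ as $(\rho s,\rho^2)$. We have

$$\psi(\rho y_1,\rho^2y_2)/\rho=\Phi(y)+2\rho(y_1^2+\rho^2y_2^2).$$

By affine invariance, the Newton map in the variables $(s,\rho)$ extends smoothly to a neighborhood of $(1,0)$. It fixes this point, and its Jacobian there is triangular with diagonal entries $0$ and $1/2$. So from all nearby $(s,\rho)$ with $\rho>0$, the iterates stay interior and converge to the origin.

As $(s,\rho)\to(1,0)$, the ratio of the actual decrease to the decrease predicted by the gradient tends to $(3/2)/(5/2)=3/5$. Armijo's condition therefore holds at every step if the neighborhood is small. The origin is not a minimizer, because $\psi(0,y_2)=-m(0)\sqrt{y_2}+2y_2^2<0=\psi(0,0)$ for small $y_2>0$. ∎

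## 7 Concluding Remarks

The convergence theorems of [6] concern exact subproblem solutions and are not contradicted here. Our results limit their extension to the Newton implementation suggested there. On a compact set with a curved piece of boundary, no kernel with a separately convex distance admits a polynomial bound for Algorithm 3.1 under (3.3), even for linear objectives. On the ball, the kernel $g_{1/2}$ meets the quasiconvexity hypothesis of [6] and avoids this obstruction for linear objectives when short steps are used.

Theorem 4.1 is a bound on Newton steps in the original variables, and it does not say that the subproblems are hard for every solver. In Theorem 5.1, for instance, each subproblem reduces to a scalar equation. The theorem also makes no claim about starting points outside $U$ or steplengths above $1$. We do not know whether bounded variation of $\{\mu_i\nu_i\}$, which is not needed in Theorem 5.1, can be dropped for general kernels.
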